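# Minimal Input Selection Under Random Uncertainty: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

*Abstract*— We ask how many inputs are needed to keep a large linear system stable when its state matrix has an unknown real Gaussian perturbation. The full state is measured, the system matrices are bounded, and the inputs are assumed to provide some fixed worst-case margin, however small. We prove that a normalized Frobenius version of the $H_\infty$ norm gives a sharp threshold. Below it, some controller succeeds with probability tending to one. Above it, every linear time-invariant controller, of any order and gain, succeeds with probability at most $1/2+o(1)$, and controllers of bounded gain succeed with exponentially small probability. For uniformly stable undirected networks, the threshold is a column subset selection objective. At every confidence level above $1/2$, this yields the asymptotically exact fraction of input nodes under multiplicative uncertainty, and the best possible bounds in terms of the spectrum under additive uncertainty. We also show that the converse fails for complex Gaussian perturbations.

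## I. INTRODUCTION

Actuating a node of a large network is costly, and the couplings between nodes are rarely known exactly. This motivates the search for small input sets that keep a network stable under modeling errors.

Liu et al. [1] posed this problem for the worst perturbation of a given norm. They then tested their selections on *random* perturbations, and found that a design made for norm 40 was stable in 91.1% of trials at norm 76.59. The experiment raises a question that worst-case theory does not answer: how many inputs does stability with high probability require?

We answer this question for Gaussian perturbations in high dimension. The main difficulty is the converse. A controller may have enormous order and gain, need not stabilize the nominal plant, and may act through the unknown couplings themselves. For complex perturbations the last strategy works, and half of the nodes always suffice. For real perturbations, a reflection argument shows that it fails about half of the time or more.

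The results are as follows. They assume state feedback, large dimension, and the regularity condition of Definition 1.

- We identify a quantity $\gamma(S)$ such that an input set $S$ permits stabilization at any fixed confidence level in $(1/2,1)$ when $\gamma(S)\le 1-\epsilon$, and does not when $\gamma(S)\ge1+\epsilon$. The plant may be unstable and nonnormal. The converse covers all finite-dimensional linear time-invariant (LTI) controllers.
- For stable undirected networks, we compute $\gamma(S)$ in closed form. Under multiplicative uncertainty of intensity $\sigma\geq 1$, the required fraction of input nodes is $1-\sigma^{-2}+o(1)$, whatever the network and the placement.
- For the same networks under additive uncertainty, we bound the required fraction above and below by explicit functions of the spectrum. Both bounds are attained for every spectrum, and a polynomial-time algorithm meets the upper bound.

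Section II discusses earlier work, and Section III gives the model. Section IV proves the threshold. Section V treats undirected networks. Section VI gives examples, and Section VII concludes.

## II. RELATED WORK

Minimal input selection for a known plant has been studied extensively [2], [3]. Robust versions consider actuator faults [3] or norm-bounded uncertainty [1]. The sufficient condition proposed in [1] is a sum of squared distances to a subspace. An objective of that form, with different vectors, turns out to be exact for random uncertainty in undirected networks. Probabilistic robust control [4] estimates and optimizes the probability of stability, mainly by sampling. We know of no earlier sharp threshold for what all LTI controllers can achieve under this uncertainty.

Without feedback, the question goes back to May [5]; see [6] for heterogeneous damping. The spectrum of a given bounded matrix plus an i.i.d. matrix is well understood [7], [8], and the Frobenius norm of the resolvent is known to describe its boundary [8], [9]. These results analyze a fixed, well-behaved closed loop. They give no bound uniform over controllers, whose closed loops can have arbitrary dimension and resolvents of arbitrary size.

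Several of our tools are borrowed. Lemma 3 adapts the characteristic polynomial method of Bordenave, Chafaï, and García-Zelada [10]. Lemma 1 uses a finite-dimensional form of the Hamilton–Jacobi equation for regularized determinants [11]. Lemma 4 uses the classical Hardy space device of truncating by an analytic multiplier. Frobenius-$H_\infty$ synthesis appears in [12]. The controller in Theorem 2 is adapted from Lidström and Rantzer [13]. Algorithm 1 and its matrix approximation bounds are due to Deshpande and Rademacher [14] and Guruswami and Sinop [15].

## III. LINEAR SYSTEM MODEL WITH RANDOM UNCERTAINTY

Let $B_S$ consist of the columns of a candidate input matrix indexed by $S$. Consider
$$\dot x=(A+GE)x+B_Su,\qquad x\in\mathbb R^n, \tag{1}$$
where $G$ has independent real $N(0,1/n)$ entries. The choices $E=\sigma I$ and $E=\sigma A$ give the additive and multiplicative models of [1] with $\Delta=\sigma G$, whose norm is close to $2\sigma$.

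A *controller* is a real finite-dimensional LTI system $u=-K(s)x$ with $K$ proper. It may depend on $A$, $B_S$, and $E$, but not on $G$. Put
$$X_K(s)=(sI-A+B_SK(s))^{-1},\qquad M_K=EX_K .$$
If $\chi_G$ is the monic characteristic polynomial of the closed loop, then
$$\chi_G(s)/\chi_0(s)=\det(I-M_K(s)G). \tag{2}$$
The controller *succeeds* if $\chi_G$ is Hurwitz.

Every $X=X_K$ satisfies
$$\lim_{s\to\infty}sX(s)=I,\qquad (sI-A)X(s)\equiv I, \tag{3}$$
where $\equiv$ denotes equality of columns modulo $\operatorname{span}B_S$. Let $\mathcal X$ be the set of stable real rational matrices satisfying (3). It consists exactly of the $X_K$ for which $K$ stabilizes the nominal plant [16]. To recover $K$, write $(sI-A)X-B_SU=I$ with $U$ stable and strictly proper, and take a minimal realization of $-UX^{-1}$.

We write $\|\cdot\|$ for the spectral norm and $|M|_2=\|M\|_F/\sqrt n$. The symbol $e_k(R)$ denotes the sum of the $k\times k$ principal minors of $R$.

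*Definition 1 (Regularity):* For $\kappa\ge1$, the set $S$ is $\kappa$-regular if $\|A\|,\|E\|,\|E^{-1}\|\le\kappa$ and some $X\in\mathcal X$ has $\|X\|_\infty\le\kappa$.

By the small gain theorem, the last condition says that $S$ tolerates all additive uncertainty of norm less than $1/\kappa$. It passes to supersets of $S$.

*Definition 2 (Frobenius gain):*
$$\gamma(S)=\inf_{X\in\mathcal X}\ \sup_{\omega\in\mathbb R}|EX(i\omega)|_2 .$$

Since $\mathcal X$ is affine, this is a convex problem. Stacking the columns of $EX$ turns it into a standard $H_\infty$ model matching problem.

## IV. THE STABILIZATION THRESHOLD

This section states the threshold, develops the estimates that it needs, and then proves it.

### A. Problem Formulation and Main Result

Fix a confidence level $p\in(1/2,1)$. Let $m_p$ be the least size of a set $S$ for which some controller succeeds with probability at least $p$.

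*Theorem 1:* For $\kappa\ge1$ and $\epsilon\in(0,1)$, there are $c>0$, $n_0$, and a sequence $\beta_n\to0$, depending only on $\kappa$ and $\epsilon$, such that the following hold for $n\ge n_0$ and every $\kappa$-regular $S$.

(a) If $\gamma(S)\le1-\epsilon$, some controller stabilizes the nominal plant and succeeds with probability at least $1-\beta_n$.

(b) If $\gamma(S)\ge1+\epsilon$, every controller succeeds with probability at most $\frac12+e^{-cn}$.

(c) If $\gamma(S)\ge1+\epsilon$, every controller with $\|B_SK(3\kappa)\|\le\kappa$ succeeds with probability at most $e^{-cn}$.

Thus, when the selection is made among $\kappa$-regular sets and $n$ is large,
$$\min\{|S|:\gamma(S)<1+\epsilon\}\le m_p\le\min\{|S|:\gamma(S)\le1-\epsilon\}. \tag{4}$$

### B. Random Determinants

For $M\in\mathbb C^{n\times n}$, define
$$\psi(M)=\max_{t\ge0}\Big\{\frac1n\log\det(I+tM^*M)-t\Big\}. \tag{5}$$
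The expression in braces is concave in $t$. Its slope is $|M|_2^2-1$ at $t=0$ and is negative at $t=1$. Hence the maximum is attained in $[0,1]$, the function $\psi$ is continuous and nonnegative, and $\psi(M)=0$ exactly when $|M|_2\le1$.

The first lemma places no restriction on the size of $M$.

*Lemma 1:* Let $M\in\mathbb C^{n\times n}$ and $Z=\det(I-MG)$. For an absolute constant $C$:

(i) $\mathbb E|Z|^2\le3ne^{n\psi(M)}$. If $|M|_2<1$, then $\mathbb E|Z|^2\le(1-|M|_2^2)^{-1}$.

(ii) $\mathbb E\log|Z|^2\ge n\psi(M)-C\sqrt n$.

(iii) $\mathbb E\exp\big(\lambda(\log|Z|-\mathbb E\log|Z|)\big)\le e^{Cn\lambda^2}$ for $|\lambda|\le1/4$.

*Proof:* See the appendix. ∎

The next lemma shows that a real determinant which is usually large has an almost unbiased sign.

*Lemma 2:* If $M$ is real, $Z=\det(I-MG)$, and $L>0$, then
$$0\le\Pr(Z>0)-\Pr(Z<0)\le\Pr(|Z|\le L)+1/L .$$

*Proof:* Let $G_\tau$ be a matrix Brownian motion with $G_0=0$ and $G_1=G$. Put $Z_\tau=\det(I-MG_\tau)$. This polynomial is affine in each entry of $G_\tau$, so it is a martingale. Let $\theta$ be the time of its first zero.

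On $\{\theta\le1\}$, choose a real unit vector $v$ in the kernel of $I-MG_\theta$, and let $O=I-2vv^T$. By the strong Markov property, replacing $G_1-G_\theta$ by $(G_1-G_\theta)O$ preserves its conditional law. Since $(I-MG_\theta)O=I-MG_\theta$, this replaces $I-MG_1$ by $(I-MG_1)O$ and reverses the sign of $Z$. Therefore
$$\Pr(Z>0)-\Pr(Z<0)=\Pr(\theta>1).$$

On $\{\theta>1\}$ we have $Z>0$, and optional stopping gives $\mathbb E[Z;\theta>1]=1$. Markov's inequality yields $\Pr(\theta>1,\,Z>L)\le1/L$, which proves the claim. ∎

*Lemma 3:* Fix $\rho<1$ and $\eta,C_0>0$. Let $M$ be analytic on $\operatorname{Re}s>-\eta$, with $|M(s)|_2\le\rho$ and $\|M(s)\|\le C_0/(1+|s|)$ there. The probability that $\det(I-M(s)G)$ has a zero in $\operatorname{Re}s\ge0$ tends to zero as $n\to\infty$, uniformly in $M$.

*Proof:* See the appendix. ∎

### C. From an Arbitrary Controller to a Bounded Response

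Given a controller $K$, choose $s_0\in[3\kappa,4\kappa]$ with $\chi_0(s_0)\ne0$. Let $P_s$ be the Poisson probability measure on the imaginary axis for the point $s$, and let $P=P_{s_0}$. Define
$$J(K)=\int\psi(M_K(i\omega))\,dP+\frac2n\sum_\zeta\log\left|\frac{s_0+\bar\zeta}{s_0-\zeta}\right|, \tag{6}$$
where $\zeta$ runs over the roots of $\chi_0$ in $\operatorname{Re}s>0$, with multiplicity. Both terms are nonnegative.

A small value of $J(K)$ still allows nominal instability, exponentially large singular values, and uncontrolled behavior in narrow or distant frequency bands. The next lemma removes all three.

*Lemma 4:* For each $\kappa$ and $\epsilon>0$, there are $\delta,\eta,C_0>0$ with the following property. If $S$ is $\kappa$-regular and some controller has $J(K)\le\delta$, then some $\hat X\in\mathcal X$ is analytic on $\operatorname{Re}s>-\eta$ and satisfies there
$$|E\hat X(s)|_2\le1+\epsilon,\qquad \|E\hat X(s)\|\le C_0/(1+|s|).$$

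*Proof:* In this proof, constants $C$ depend only on $\kappa$.

*Step 1: A reference response.* Take $X_1\in\mathcal X$ with $\|X_1\|_\infty\le\kappa$, and let $\eta_0=1/(2\kappa)$. Since $(sI-A)X_1(s+\eta_0)\equiv I-\eta_0X_1(s+\eta_0)$, both
$$X_2(s)=X_1(s+\eta_0)\big(I-\eta_0X_1(s+\eta_0)\big)^{-1},\qquad X_0(s)=\frac{I+X_2(s)(A+I)}{s+1}$$
belong to $\mathcal X$. On $\operatorname{Re}s\ge-\eta_0$ we have $\|X_2(s)\|\le2\kappa$, and so $\|X_0(s)\|\le C/(1+|s|)$.

*Step 2: Truncation.* Write $M=M_K$. Let $t\in(0,1)$, to be chosen later, and put $\delta=t^2$. A normalized right coprime factorization of $\sqrt tM$ [17, Ch. 13] gives a real rational biproper $\Phi$ such that $\Phi$ and $M\Phi$ are stable and
$$\Phi^*(I+tM^*M)\Phi=I$$
on the imaginary axis. In particular, $\|\Phi\|_\infty\le1$ and $\|M\Phi\|_\infty\le t^{-1/2}$.

The right half-plane zeros of $\det\Phi$ are the poles of $M$ there. They are therefore among the roots of $\chi_0$, with multiplicity. After multiplying $\Phi$ on the right by a constant orthogonal matrix, we may assume that $\Phi(s_0)$ is symmetric positive definite. The Poisson and Poisson–Jensen formulas, together with (5), give
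$$\int|I-\Phi|_2^2\,dP\le2-\frac2n\operatorname{tr}\Phi(s_0)\le-\frac2n\log\det\Phi(s_0)\le t+J(K)\le2t .$$

If $x_j$ are the singular values of $M(i\omega)$, then
$$t|M\Phi|_2^2=\frac1n\sum_j\frac{tx_j^2}{1+tx_j^2}\le\frac1n\sum_j\log(1+tx_j^2)\le t+\psi(M).$$

Set $Y=X_K\Phi+X_0(I-\Phi)$. It satisfies (3), and it is stable because $X_K\Phi=E^{-1}M\Phi$. Thus $Y\in\mathcal X$ and $\|EY\|_\infty\le t^{-1/2}+C$. On the axis, the last two displays give
$$|EY|_2\le1+d,\qquad d=\sqrt{\psi(M)/t}+C|I-\Phi|_2,\qquad \int d^2\,dP\le Ct .$$
The Poisson kernels satisfy $dP_s/dP\le C(1+|s|)^2/\operatorname{Re}s$. By the Poisson formula and the Cauchy–Schwarz inequality,
$$|EY(s)|_2\le1+C(1+|s|)\sqrt{t/\operatorname{Re}s},\qquad \operatorname{Re}s>0. \tag{7}$$

*Step 3: Shift and roll-off.* For $0<\eta\le\eta_0$, define
$$Y_1(s)=(I+2\eta X_0(s))Y(s+2\eta),\qquad \hat X(s)=\frac{Y_1(s)+\eta sX_0(s)}{1+\eta s}.$$
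Since $(sI-A)Y(s+2\eta)\equiv I-2\eta Y(s+2\eta)$, we have $Y_1\in\mathcal X$, and hence $\hat X\in\mathcal X$.

On $\operatorname{Re}s>-\eta$ we have $|1+\eta s|\ge1-\eta^2$ and $(1+|s|)/|1+\eta s|\le C/\eta$. So (7) gives
$$|E\hat X(s)|_2\le(1+C\eta)\big(1+C\sqrt t\,\eta^{-3/2}\big)+C\eta .$$
Choose $\eta$ and then $t$ small enough that the right side is at most $1+\epsilon$. The spectral norm bound follows from the bounds on $\|EY\|_\infty$ and $\|X_0(s)\|$. ∎

### D. Proof of Theorem 1

*Part (a).* Choose a nominally stabilizing $K$ with $\sup_\omega|M_K(i\omega)|_2\le1-\epsilon/2$. If $E$ is replaced by $E/(1-\epsilon/2)$, then $S$ is $2\kappa$-regular and $J(K)=0$. Apply Lemma 4 to this system with accuracy $\epsilon/4$. For the original $E$, the matrix $E\hat X$ then meets the hypotheses of Lemma 3 with $\rho=1-\epsilon/4$. By (2), the controller corresponding to $\hat X$ has the required properties.

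*Parts (b) and (c).* Let $\delta$ be given by Lemma 4 with accuracy $\epsilon/2$. Since $\gamma(S)\ge1+\epsilon$, every controller has $J(K)>\delta$, for every permitted choice of $s_0$. Put $Z(s)=\det(I-M_K(s)G)$. There are two cases.

Suppose first that $\psi(M_K(s_0))\le\delta/2$. If the controller succeeds, then (2) and the Poisson–Jensen formula give
$$\frac2n\log|Z(s_0)|=\frac2n\int\log|Z(i\omega)|\,dP+\frac2n\sum_\zeta\log\left|\frac{s_0+\bar\zeta}{s_0-\zeta}\right|. \tag{8}$$
By Lemma 1(i), the left side exceeds $5\delta/8$ with probability at most $3ne^{-n\delta/8}$. By Lemma 1(ii), the right side has mean at least $J(K)-C/\sqrt n$, which exceeds $7\delta/8$ for large $n$.

Jensen's inequality extends Lemma 1(iii) to the average $\int\log|Z(i\omega)|\,dP$. A Chernoff bound then shows that the right side of (8) exceeds $3\delta/4$, except with exponentially small probability. Hence (8), and therefore success, has exponentially small probability.

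Suppose instead that $\psi(M_K(s_0))>\delta/2$. By Lemma 1(ii) and (iii), the event $|Z(s_0)|\le e^{n\delta/8}$ has exponentially small probability. The matrix $M_K(s_0)$ is real, so by Lemma 2 each sign of $Z(s_0)$ has probability at most $\frac12+e^{-cn}$. Success requires $\chi_G(s_0)>0$, which prescribes that sign. This proves (b).

Under the hypothesis of (c), we have $\|X_K(3\kappa)\|\le1/\kappa$, and thus $\psi(M_K(3\kappa))=0$. Choosing $s_0$ close enough to $3\kappa$ puts us in the first case. ∎

## V. INPUT SELECTION IN UNDIRECTED NETWORKS

In this section $A$ is symmetric, with eigenvalues
$$-1/\kappa\ge\lambda_1\ge\dots\ge\lambda_n\ge-\kappa,$$
and $\sigma\in[1/\kappa,\kappa]$. For $E=\sigma I$ or $E=\sigma A$, the controller $K=0$ shows that every input set is $\kappa^2$-regular. Thus (4) applies to all selections. Unless stated otherwise, the candidates are the nodes, so that $B_S$ consists of columns of $I$. Terms $o(1)$ are uniform for fixed $\kappa$ and $p$.

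### A. A Closed Form for the Threshold

*Theorem 2:* Let $A$ be symmetric negative definite, and let $E$ be symmetric, invertible, and commute with $A$. For any $B_S$, let $\Pi$ be the orthogonal projection onto $\operatorname{span}(EA^{-1}B_S)$. Then
$$\gamma(S)=|(I-\Pi)EA^{-1}|_2 .$$

*Proof:* At $s=0$, condition (3) gives $(I-\Pi)EX(0)=-(I-\Pi)EA^{-1}$. This proves the lower bound.

For the upper bound, let $k>0$ and put
$$W=AE^{-1},\qquad N=AE^{-2},\qquad Q=W^2+kB_SB_S^T,\qquad K=-kB_S^TN^{-1}.$$
Then $A-B_SK=QN^{-1}$, which is Hurwitz because $Q\succ0$ and $N\prec0$. Also $M_K(s)=W(sN-Q)^{-1}$. Since $W^2\preceq Q$, on the imaginary axis we have
$$M_K^*M_K\preceq\big((i\omega N-Q)Q^{-1}(i\omega N-Q)^*\big)^{-1}=(Q+\omega^2NQ^{-1}N)^{-1}\preceq Q^{-1}.$$
As $k\to\infty$, $Q^{-1}\to W^{-1}(I-\Pi)W^{-1}$. Taking traces completes the proof. ∎

### B. Multiplicative Uncertainty

For $E=\sigma A$, Theorem 2 gives $\gamma(S)^2=\sigma^2(1-|S|/n)$. Inequality (4) therefore has the following consequence.

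*Corollary 1:* Under the assumptions of this section, multiplicative uncertainty requires
$$m_p/n=\max\{0,1-\sigma^{-2}\}+o(1).$$

### C. Additive Uncertainty

For $E=\sigma I$, let $a_j$ be the $j$th column of $A^{-1}$. Theorem 2 gives $\gamma(S)^2=\sigma^2F(S)/n$, where
$$F(S)=\sum_{j=1}^n\operatorname{dist}^2\big(a_j,\operatorname{span}\{a_i:i\in S\}\big). \tag{9}$$
Input selection is thus column subset selection for $A^{-1}$. Define
$$\alpha_-=\min\Big\{\frac kn:\ \frac{\sigma^2}n\sum_{i>k}\lambda_i^{-2}\le1\Big\},\qquad 
\alpha_+=\min\Big\{\alpha\ge0:\ \frac1n\sum_{i}\frac{\sigma^2}{\lambda_i^2+\alpha\sigma^2}\le1\Big\}.$$

*Theorem 3:* Under the assumptions of this section, additive uncertainty requires
$$\alpha_--o(1)\le m_p/n\le\alpha_++o(1),$$
and Algorithm 1 finds a set meeting the upper bound. Moreover:

(a) $m_p/n=\alpha_-+o(1)$ if $A$ is diagonal, or if arbitrary input directions are allowed.

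(b) If $A=O\operatorname{diag}(\lambda_i)O^T$ with $O$ Haar distributed on $SO(n)$, then $m_p/n=\alpha_++o(1)$ with probability tending to one over $O$. The selection and the controller may depend on $O$.

We first describe the algorithm. For $R\succ0$, let $R^{(i)}$ be the Schur complement obtained by eliminating index $i$, and put $V_r(R)=(r+1)e_{r+1}(R)/e_r(R)$.

**Algorithm 1** Selecting $m$ input nodes, following [14].

1. Set $S\leftarrow\emptyset$ and $R\leftarrow A^{-2}$.
2. For $r=m,m-1,\dots,1$: choose $i\notin S$ minimizing $V_{r-1}(R^{(i)})$, then set $S\leftarrow S\cup\{i\}$ and $R\leftarrow R^{(i)}$.
3. Return $S$.

The algorithm computes at most $n^2$ characteristic polynomials. Write $v_m=V_m(A^{-2})$.

*Lemma 5 ([14], [15]):* Algorithm 1 returns a set with $F(S)\le v_m$, and some set of size $m$ has $F(S)\ge v_m$. For $k\le m$,
$$v_m\le\frac{m+1}{m+1-k}\sum_{i>k}\lambda_i^{-2}.$$

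*Proof:* The Schur determinant formula gives $\sum_iR_{ii}e_j(R^{(i)})=(j+1)e_{j+1}(R)$. Hence $V_r(R)$ is an average of the $V_{r-1}(R^{(i)})$, with weights proportional to $R_{ii}e_{r-1}(R^{(i)})$. After eliminating $S$, we have $V_0(R)=\operatorname{tr}R=F(S)$. Minimizing or maximizing at each step proves the first two claims. The last follows by expanding $e_{m+1}$ in the eigenvalues, since each set of $m+1$ indices has at least $m+1-k$ indices greater than $k$. ∎

By the Eckart–Young theorem, any $k$ input directions have $\gamma^2\ge\sigma^2n^{-1}\sum_{i>k}\lambda_i^{-2}$. So if $2k-1\le n$, the critical intensity for $2k-1$ nodes chosen by the algorithm is at least $1/\sqrt2$ times that of the best $k$ input directions.

*Proof of Theorem 3:* The Eckart–Young bound is attained by the first $k$ eigenvectors, which may be taken to be nodes when $A$ is diagonal. Each unit increase in $k$ lowers that bound by at least $1/(n\kappa^4)$. Together with (4), this proves the lower bound and (a).

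For $1\le m<n$, define $y_m>0$ by
$$\frac1n\sum_i\frac1{y_m\lambda_i^2+m/n}=1,$$
and let $\xi=m/(ny_m)$. Consider a sum of independent Bernoulli variables with parameters $\xi/(\lambda_i^2+\xi)$. It has mean $m$, and it equals $j$ with probability proportional to $\xi^je_j(A^{-2})$. When the mean of such a sum is an integer, it is also a mode [18]. Comparing $j=m$ with $j=m\pm1$ gives
$$v_m\le(1+1/m)\,ny_m,\qquad v_{m-1}\ge ny_m. \tag{10}$$
Comparing denominators term by term with the definition of $\alpha_+$, and using $\lambda_i^2/\sigma^2\le\kappa^4$, gives
$$\frac mn\ge\alpha_++\epsilon\ \Rightarrow\ \sigma^2y_m\le1-\frac\epsilon{\kappa^4},\qquad 
\frac mn\le\alpha_+-\epsilon\ \Rightarrow\ \sigma^2y_m\ge1+\frac\epsilon{\kappa^4}. \tag{11}$$

For the upper bound, take $m=\lceil(\alpha_++\epsilon)n\rceil$. If $m\ge n$, select all nodes, which gives $\gamma=0$. Otherwise, Lemma 5, (10), and (11) give $\gamma(S)^2\le1-\epsilon/(2\kappa^4)$ for large $n$, and Theorem 1(a) applies.

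For (b), let $T$ be the complement of $S$. Block inversion gives $F(S)=\operatorname{tr}\big(((A^2)_{TT})^{-1}\big)$. As a function of $O$, this is $2\kappa^6\sqrt n$-Lipschitz in the Frobenius norm. An $L$-Lipschitz function on $SO(n)$ deviates from its mean by more than $x$ with probability at most $2e^{-cnx^2/L^2}$ [19, Ch. 5]. A union bound over all $2^n$ sets shows that, with probability tending to one, every $F(S)$ is within $n^{2/3}$ of its mean.

That mean depends only on $|S|$. By Lemma 5, every set then has $F(S)\ge v_{|S|}-2n^{2/3}$. By (10) and (11), all sets with $|S|+1\le(\alpha_+-\epsilon)n$ have $\gamma(S)^2\ge1+\epsilon/(2\kappa^4)$ for large $n$. Theorem 1(b) excludes them. ∎

## VI. EXAMPLES

We compare the random and worst-case requirements, and then show that the hypotheses of Theorem 1 cannot simply be dropped.

### A. Comparison with Worst-Case Selection

Let $A$ be symmetric, with half of its eigenvalues at $-1$ and half at $-3$. For $9/5\le\sigma^2\le18$,
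$$\alpha_-=\frac59-\frac1{\sigma^2},\qquad \alpha_+=\frac{1+\sqrt{1+64\sigma^{-4}}}2-\frac5{\sigma^2}.$$
A worst-case design for norm $2\sigma\ge3$ needs every node. Indeed, if a unit vector $w$ is orthogonal to the inputs, then $\Delta=-ww^TA$ has norm at most 3 and creates an uncontrollable zero eigenvalue.

TABLE I: Limiting fraction of input nodes under additive uncertainty.

| $\sigma$ | 1.5 | 2 | 4 |
|---|---|---|---|
| Random uncertainty, diagonal $A$ | 0.111 | 0.306 | 0.493 |
| Random uncertainty, Haar eigenvectors | 0.125 | 0.368 | 0.747 |
| Worst case of norm $2\sigma$ | 1 | 1 | 1 |

### B. The Role of Regularity

Let $A=-(a/\sqrt n)I$ with $0<a<1$, let $E=I$, and select every node except the last. Theorem 2 gives $\gamma=1/a>1$. However, the feedback $u=-kx_S$ succeeds for large $k$ whenever $G_{nn}<a/\sqrt n$. This event has a fixed probability greater than $1/2$, so Theorem 1(b) fails without regularity.

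### C. Feedback Through the Unknown Couplings

*Proposition 1:* Let $S$ contain exactly half of the nodes, let $T$ be its complement, and put $D=(A+GE)_{TS}$. For real or complex Gaussian $G$ and any $\beta>0$, some controller succeeds with probability at least
$$\Pr\big(D\text{ has no eigenvalue in }(-\infty,0]\big)-\beta .$$

*Proof:* We use a loop gain with a small fractional slope, in the manner of Bode. Fix $R>1$, and let
$$\Lambda_R=\{\lambda:1/R\le|\lambda|\le R,\ |\arg\lambda|\le\pi-1/R\}.$$
For small $a>0$, consider on $\operatorname{Re}z\ge0$ the function
$$\ell(z)=\frac{z+a}{z(1+az)^2}\,\varphi(z),\qquad \varphi(z)=\Big(\frac{1+az}{z+a}\Big)^{1/(4R)}.$$
As $a\to0$, we have $|\ell|\to\infty$ uniformly on $|z|\le\sqrt a$, and $|\ell|\to0$ uniformly on $|z|\ge1/\sqrt a$. In between, $|\arg\ell|\le\pi/(4R)+O(\sqrt a)$. Thus, for small $a$, $\ell$ stays away from $\{-1/\lambda:\lambda\in\Lambda_R\}$.

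The function $\varphi$ is continuous and nonzero on the closed half-plane, including infinity. We may therefore replace it by a stable real rational approximation while keeping this property. Then $h=z(z+1)\ell$ is proper and stable, with $h(0)\ne0$. For $\lambda\in\Lambda_R$, the function $z(z+1)+\lambda h(z)$ has no zero in $\operatorname{Re}z\ge0$.

Use the controller $u=-Lx_S-L^2h(s/L)x_T$. Put $y=x_S/L$ and rescale time by $L$. As $L\to\infty$, the closed-loop matrix converges to that of
$$x_T'=Dy,\qquad y'=-y-h(d/dt)x_T .$$
Triangularizing $D$ shows that this limit is Hurwitz when the spectrum of $D$ lies in $\Lambda_R$. The claim follows by choosing $R$ and then $L$ large, using Fatou's lemma. ∎

For complex Gaussian $G$ and invertible $E$, the probability in Proposition 1 is one. Half of the nodes then suffice at every intensity, so Theorem 1(b) is false for complex perturbations.

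For real $G$, take $A=-I$ and $E=\sigma I$ with $\sigma>\sqrt2$, so that $\gamma(S)=\sigma/\sqrt2>1$. If $4$ divides $n$, then $D$ has no real eigenvalue with probability $e^{-\Theta(\sqrt n)}$ [20]. Hence the exponential bound in Theorem 1(c) does not extend to all controllers.

## VII. CONCLUSIONS

For regular input sets and real Gaussian uncertainty, the Frobenius gain $\gamma(S)$ gives the high-dimensional threshold for stabilization by LTI state feedback at every confidence level in $(1/2,1)$. In uniformly stable undirected networks, it yields the exact limiting fraction of input nodes for multiplicative uncertainty and sharp spectral bounds for additive uncertainty. We have not determined whether the term $1/2$ in Theorem 1(b) can be replaced by one that tends to zero. Output feedback and sparse or non-Gaussian perturbations also remain to be treated.

## APPENDIX

*Proof of Lemma 1:* (i) By the Cauchy–Binet formula,
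$$Z=\sum_k(-1)^k\sum_{|I|=|J|=k}\det M_{IJ}\det G_{JI}.$$
Distinct minors of $G$ are orthogonal in $L^2$, and a minor of size $k$ has second moment $k!/n^k$. Hence
$$\mathbb E|Z|^2=\sum_k\frac{k!}{n^k}e_k(M^*M)=n\int_0^\infty e^{-nt}\det(I+tM^*M)\,dt .$$
The integrand is at most $e^{n\psi(M)}$ on $[0,1]$, and at most $(te^{1-t})^ne^{n\psi(M)}\le te^{1-t}e^{n\psi(M)}$ on $[1,\infty)$. This gives the first bound. The second follows from $k!\,e_k(M^*M)\le\|M\|_F^{2k}$.

(iii) Let $\ell$ be a complex affine function of a real Gaussian vector, with $\mathbb E|\ell|^2=1$. Its real or imaginary part is Gaussian with second moment at least $1/2$. It follows that
$$\Pr(|\ell|\le x)\le Cx,\qquad \mathbb E|\ell|^{\pm1/2}\le C. \tag{12}$$
Thus, for any nonzero affine $\ell$, the variable $\log|\ell|-\mathbb E\log|\ell|$ has moment generating function at most $e^{C\lambda^2}$ for $|\lambda|\le1/4$.

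Now $Z$ is affine in each row of $G$. Reveal the rows in order. The $i$th martingale difference of $\log|Z|$ is the average over the later rows of $\log|Z|-\mathbb E_i\log|Z|$, where $\mathbb E_i$ integrates row $i$. By Jensen's inequality it satisfies the same conditional bound. Multiplying the $n$ bounds proves (iii).

(ii) By the reverse Fatou lemma and continuity of $\psi$, it suffices to treat invertible $M$. Put
$$H=M^{-1}-\sqrt\tau G,\qquad f(\tau,\eta)=\frac1n\mathbb E\log\det(HH^*+\eta^2I),$$
$$R=(HH^*+\eta^2I)^{-1},\qquad \tilde R=(H^*H+\eta^2I)^{-1},\qquad q=\frac\eta n\operatorname{tr}R .$$
The second derivative of the log determinant in the real direction of entry $(i,j)$ is
$$2\eta^2R_{ii}\tilde R_{jj}-2\operatorname{Re}\big((H^*R)_{ji}^2\big).$$
We have $\operatorname{tr}\tilde R=\operatorname{tr}R$ and $\|H^*R\|_F^2\le\operatorname{tr}R$. The heat equation and direct differentiation therefore give
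$$\partial_\tau f\ge\mathbb E\Big[q^2-\frac q{n\eta}\Big],\qquad \partial_\eta f=2\,\mathbb Eq .$$

Let $a\in[0,1]$ be such that $t=a^2$ attains the maximum in (5). For $0\le\tau\le1$, follow the path
$$\eta(\tau)=a(1-\tau)+w(\tau),\qquad w(\tau)=\sqrt{n^{-8}+(1-\tau)/n}.$$
Since $\eta\ge w$ and $\eta'=-a-1/(2nw)$,
$$\frac{d}{d\tau}f(\tau,\eta(\tau))\ge\mathbb E\Big[q^2-2q\Big(a+\frac1{nw}\Big)\Big]\ge-\Big(a+\frac1{nw}\Big)^2 .$$
Integrating, and using $\eta(0)\ge a$, we obtain
$$f(1,n^{-4})\ge f(0,a)-a^2-\frac4{\sqrt n}-\frac{\log(1+n^7)}n .$$

It remains to remove the regularization. At $\tau=1$, let $d_i$ be the distance of row $i$ of $H$ from the span of the other rows. Given those rows, $d_i$ is the modulus of an affine function with second moment at least $1/n$. By (12), $\mathbb Ed_i^{-1/2}\le Cn^{1/4}$. Since $\|H^{-1}\|\le\sum_id_i^{-1}$ and $\log(1+x^4)\le4x$,
$$f(1,n^{-4})-f(1,0)\le4n^{-2}\,\mathbb E\|H^{-1}\|^{1/2}\le Cn^{-3/4}.$$
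Thus $f(1,0)\ge f(0,a)-a^2-C/\sqrt n$. Adding $n^{-1}\log|\det M|^2$ to both sides proves (ii). ∎

*Proof of Lemma 3:* It suffices to consider an arbitrary sequence $M_n$ satisfying the hypotheses. Put $T_{k,n}(s)=\operatorname{tr}\big((M_n(s)G)^k\big)$. We first show that
$$\mathbb E|T_{k,n}(s)|^2\le(k+1)\rho^{2k}+O_{k,C_0}(1/n). \tag{13}$$

Expand the trace and its conjugate. Label the $2k$ factors, and let $\nu$ be the permutation, with two cycles of length $k$, that sends each factor to the next in its trace. By Wick's formula, the expectation is $n^{-k}$ times a sum over pairings $\pi$. A pairing identifies the column indices of the copies of $M_n$ and $\bar M_n$ according to $\pi$, and their row indices according to $\nu\pi\nu^{-1}$.

These identifications form loops of even length. A loop of length $2j$ contributes a trace of modulus at most $nC_0^{2j}$, and at most $n\rho^2$ if $j=1$. There are $k$ loops when $\pi$ commutes with $\nu$, and at most $k-1$ otherwise. A commuting pairing either exchanges the two cycles, in one of $k$ ways, or is the half-turn on each. This proves (13).

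Fix $r>1$ with $r\rho<1$, and put $Z_n(z,s)=\det(I-zM_n(s)G)$ for $|z|<r$ and $\operatorname{Re}s>-\eta$. Lemma 1(i) bounds $\mathbb E|Z_n|^2$ uniformly. By the mean value inequality and Montel's theorem, $Z_n$ and each $T_{k,n}$ are tight for locally uniform convergence.

Let $(Z,T_1,T_2,\dots)$ be any joint subsequential limit in law. By (13), Fatou's lemma, and the mean value inequality, the expected supremum of $|T_k|$ on a compact set is $O(\sqrt{k+1}\,\rho^k)$. Hence $\sum_kz^kT_k(s)/k$ converges locally uniformly, almost surely. Newton's identities pass to the limit and give
$$Z(z,s)=\exp\Big(-\sum_{k\ge1}\frac{z^k}kT_k(s)\Big),$$
which has no zeros.

The probability that $Z_n(1,\cdot)$ vanishes on $\{\operatorname{Re}s\ge0,\ |s|\le3C_0\}$ therefore tends to zero. On the rest of the closed right half-plane, $\|M_n(s)G\|<1$ whenever $\|G\|\le3$, and this event has probability tending to one. ∎

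## REFERENCES

[1] Z. Liu, Y. Long, A. Clark, P. Lee, L. Bushnell, D. Kirschen, and R. Poovendran, "Minimal input selection for robust control," arXiv:1712.01232, 2017.

[2] A. Olshevsky, "Minimal controllability problems," *IEEE Trans. Control Netw. Syst.*, 2014.

[3] L. Ballotta et al., "Sparsity in control problems: Recent trends and open challenges," arXiv:2610.09787, 2026.

[4] R. Tempo, G. Calafiore, and F. Dabbene, *Randomized Algorithms for Analysis and Control of Uncertain Systems*, 2nd ed. Springer, 2013.

[5] R. M. May, "Will a large complex system be stable?" *Nature*, 1972.

[6] P. Mergny and S. N. Majumdar, "Stability of large complex systems with heterogeneous relaxation dynamics," arXiv:2110.04209, 2021.

[7] T. Tao and V. Vu, with an appendix by M. Krishnapur, "Random matrices: Universality of ESDs and the circular law," *Ann. Probab.*, 2010.

[8] C. Bordenave and M. Capitaine, "Outlier eigenvalues for deformed i.i.d. random matrices," *Comm. Pure Appl. Math.*, 2016.

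[9] Y. Ahmadian, F. Fumarola, and K. D. Miller, "Properties of networks with partially structured and partially random connectivity," *Phys. Rev. E*, 2015.

[10] C. Bordenave, D. Chafaï, and D. García-Zelada, "Convergence of the spectral radius of a random matrix through its characteristic polynomial," *Probab. Theory Related Fields*, 2022.

[11] B. C. Hall, "PDE methods in random matrix theory," in *Harmonic Analysis and Applications*. Springer, 2021.

[12] F. van Diggelen and K. Glover, "State-space solutions to Hadamard weighted $H_\infty$ and $H_2$ control problems," *Int. J. Control*, 1994.

[13] C. Lidström and A. Rantzer, "Optimal $H_\infty$ state feedback for systems with symmetric and Hurwitz state matrix," *Proc. American Control Conf.*, 2016.

[14] A. Deshpande and L. Rademacher, "Efficient volume sampling for row/column subset selection," *Proc. FOCS*, 2010.

[15] V. Guruswami and A. K. Sinop, "Optimal column-based low-rank matrix reconstruction," *Proc. SODA*, 2012.

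[16] Y.-S. Wang, N. Matni, and J. C. Doyle, "A system-level approach to controller synthesis," *IEEE Trans. Autom. Control*, 2019.

[17] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

[18] J. N. Darroch, "On the distribution of the number of successes in independent trials," *Ann. Math. Statist.*, 1964.

[19] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge Univ. Press, 2019.

[20] E. Kanzieper, M. Poplavskyi, C. Timm, R. Tribe, and O. Zaboronski, "What is the probability that a large random matrix has no real eigenvalues?" *Ann. Appl. Probab.*, 2016.
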